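# Testing Lipschitzness: Dimension-Free Query Bounds with Local Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many guarantees in machine learning require a model to be Lipschitz in the Euclidean norm. Known testers for the Lipschitz property, which were designed for grids, use a number of queries at least linear in the dimension. We show that in Euclidean space the dimension is irrelevant. For every log-concave distribution on $\mathbb R^d$ and every $L$, $O(\varepsilon^{-2}\log(1/\varepsilon))$ non-adaptive queries decide whether $f:\mathbb R^d\to[0,1]$ is $L$-Lipschitz or $\varepsilon$-far from every $L$-Lipschitz function. This is optimal up to the logarithm, even for adaptive testers. The distance to the Lipschitz functions can also be estimated with a dimension-free number of queries. For non-adaptive algorithms, the complexity of that task is $\exp(\varepsilon^{-\Theta(1)})$.

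## 1 Introduction

Lipschitz bounds underlie certified robustness (Hein & Andriushchenko, 2017), individual fairness (Dwork et al., 2012) and the training of Wasserstein critics (Gulrajani et al., 2017). A user who can only query a model would like to check such a bound. An exact check is impossible, since a steep region can hide in a tiny set. Even under smoothness assumptions, estimating the Lipschitz constant takes exponentially many samples in the dimension (Huang et al., 2023).

Property testing relaxes the task: accept the Lipschitz functions, and reject those that are far from all of them (Jha & Raskhodnikova, 2013). This problem is well understood on discrete domains with the $\ell_1$ metric. On the hypercube $\{0,1\}^d$, for example, it takes $\Theta(d)$ queries at constant accuracy (Jha & Raskhodnikova, 2013; Chakrabarty & Seshadhri, 2013).

In learning, inputs are usually continuous and the metric is often Euclidean. The standard strategy of searching for a violating pair works poorly there. A function whose gradient has norm 2 has slope only about $2/\sqrt d$ in a random direction. Two questions follow:

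i. *How many queries does it take to test Euclidean Lipschitzness on $\mathbb R^d$? Must this number grow with $d$?*

ii. *If a function is not Lipschitz, how many queries does it take to tell how far from Lipschitz it is?*

To our knowledge both were open, with no bound sublinear in $d$ known even for the Gaussian distribution or the solid cube. In Section 3 we characterise Lipschitz functions by their *local variances*. The characterisation holds under every log-concave distribution, is stable, and loses nothing in the Lipschitz constant. Section 4 uses it to answer the questions for functions with values in $[0,1]$:

i. Testing takes $O(\varepsilon^{-2}\log(1/\varepsilon))$ non-adaptive queries, *whatever the dimension, the Lipschitz constant and the log-concave distribution*. In high dimension, $\Omega(\varepsilon^{-2})$ queries are necessary. Polynomial dependence on $d$ returns if we require one-sided error, use an $\ell_p$ norm with $p<2$, or drop log-concavity.

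ii. The distance can be estimated to within $\varepsilon$ with $\exp(\tilde O(\varepsilon^{-5}))$ non-adaptive queries, *again in every dimension*. Non-adaptive algorithms need $\exp(\Omega(\varepsilon^{-1/3}))$ queries for this task.

## 2 Related work

**Lipschitz Testing and Learning.** Berman et al. (2014) introduced testing with respect to $L_p$ distances and gave an $O(d/\varepsilon)$-query Lipschitz tester on grids. Chakrabarty et al. (2015) treat product distributions. Lange et al. (2023) obtain local filters and tolerant testers on discrete domains, at a cost that grows with $d$. In the continuous setting, Lange et al. (2026) study agnostic proper learning of Lipschitz functions. Their repair step, based on Gaussian smoothing, also passes from a small average defect to a nearby Lipschitz function. Learning cannot yield our bounds, because it takes $\Omega(d)$ queries already for functions of one unknown direction.

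**Dimension-Free Testers.** The closest precedent for our approach is surface-area testing (Kothari et al., 2014; Neeman, 2014). Those testers measure noise sensitivity, and their analysis repairs the function by smoothing it. De et al. (2021) give dimension-free tolerant testers for functions of few directions. Surface area constrains an average of the gradient norm, whereas Lipschitzness constrains it at every point.

**Local-to-Global Inequalities.** Ferreira Pinto (2023; 2024) bounds the distance to monotonicity on the solid cube by an average of the negative gradient, and derives testers from this bound. Ambrosio et al. (2018) approximate Sobolev functions by Lipschitz ones in Gaussian space, with a constant-factor loss in the Lipschitz constant. Our inequality uses the needle decomposition of Klartag (2017). The localised distributions come from Eldan (2013); see also Klartag & Putterman (2023). Comparing local variances with gradients is a classical semigroup technique (Bakry et al., 2014).

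## 3 Lipschitzness from Local Variances

We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$. All functions are Borel. Appendix A lists the symbols and Appendix B contains all proofs.

**Definition 1 (Distance and testers).** For a distribution $\mu$ on $\mathbb R^d$ and $f:\mathbb R^d\to[0,1]$, let
$$D_\mu(f)=\inf\{\mathbb E_{X\sim\mu}|f(X)-h(X)| : h\text{ is 1-Lipschitz}\}.$$
An *$\varepsilon$-tester* knows $\mu$ and queries values of $f$. With probability at least $2/3$, it accepts if $f$ is 1-Lipschitz and rejects if $D_\mu(f)\ge\varepsilon$. It is *non-adaptive* if its queries do not depend on earlier answers. It has *one-sided error* if it accepts each 1-Lipschitz function with probability 1.

Unless stated otherwise, $\mu$ has a log-concave density. This covers all non-degenerate Gaussians and the uniform distribution on every convex body. Invertible linear maps preserve log-concavity. Our upper bounds therefore apply, with the same number of queries, to every Lipschitz constant $L>0$ and every Mahalanobis metric.

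### 3.1 Gradient Penalties

A differentiable function is 1-Lipschitz exactly when its gradients lie in the unit ball. We need a stable version of this fact.

**Theorem 1 (The gradient penalty bounds the distance).** *Let $\nu$ have a smooth, positive, log-concave density on $\mathbb R^d$. Every continuously differentiable $g:\mathbb R^d\to[0,1]$ satisfies*
$$D_\nu(g)\le\int(|\nabla g|-1)_+\,d\nu .$$

No isoperimetric constant of $\nu$ appears. The reason is that the best Lipschitz approximation differs from $g$ only on segments along which it rises at unit speed. Since its range lies in $[0,1]$, these segments have length at most 1.

**Example 1 (Log-concavity matters).** Let $\nu$ be an equal mixture of two narrow Gaussians on $\mathbb R$, centred at $0$ and $1/2$. Fix a smooth $g$ that equals 0 near the first centre and 1 near the second. As the widths shrink, the penalty tends to 0 while $D_\nu(g)$ tends to $1/4$.

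### 3.2 Local Variances

A black-box function need not have a gradient. Its variance over a small neighbourhood, however, can be estimated at a cost that does not depend on $d$.

**Definition 2 (Local variance).** Fix $\sigma>0$. A *centre* is a sample of $Y=X+\sigma Z$, where $X\sim\mu$ and $Z\sim N(0,I)$ are independent. The conditional law of $X$ given $Y=y$ is
$$\mu_y(dx)\propto e^{-|x-y|^2/(2\sigma^2)}\mu(dx).$$
We write $m_f(y)$ and $s_f(y)^2$ for the mean and variance of $f$ under $\mu_y$.

**Example 2.** If $\mu=N(0,I)$, then $\mu_y=N\big(\frac{y}{1+\sigma^2},\frac{\sigma^2}{1+\sigma^2}I\big)$. If $\mu$ is uniform on $[0,1]^d$, then $\mu_y$ is a product of truncated Gaussians.

**Theorem 2 (Local variances characterise Lipschitzness).** *Let $0<\sigma\le1$ and $f:\mathbb R^d\to[0,1]$.*

i. *If $f$ is 1-Lipschitz, then $s_f(y)\le\sigma$ for every $y$.*

ii. *In general, $D_\mu(f)\le\sigma+\frac2\sigma\,\mathbb E\,(s_f(Y)-\sigma)_+$.*

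The same threshold $\sigma$ appears in both parts. This is why our testers need no gap between two Lipschitz constants.

## 4 Query Complexity of Lipschitzness

### 4.1 Testing

A *probe* at $y$ draws $X,X'$ independently from $\mu_y$ and computes $\Delta=f(X)-f(X')$. The quantity $\Delta^2/(2\sigma^2)$ is an unbiased estimate of $s_f(y)^2/\sigma^2$. Rare large values make this estimate noisy, so we treat them separately.

For $0<\varepsilon\le1/2$, set
$$\sigma=\varepsilon/8,\qquad a=4\sqrt{\ln(20/\varepsilon)},\qquad \tau=a^2/2,\qquad \delta_j=2^j\sigma,$$
and let $J$ be the least integer with $\delta_J\ge\tau$. The *score* of a probe is
$$W=\frac{\Delta^2}{2\sigma^2}\,\mathbf 1\{|\Delta|\le a\sigma\}\in[0,\tau].$$

> **The local variance test.**
>
> 1. Draw $\lceil64a/\varepsilon^2\rceil$ independent centres and probe each once. Reject if some probe has $|\Delta|>a\sigma$.
> 2. For $j=0,\dots,J-1$, draw $9\cdot3^j$ independent centres and probe each
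> $$k_j=\big\lceil16\tau\ln(200\cdot6^j)/\min(\delta_j,1)^2\big\rceil$$
> times. Reject if the average score at one of these centres exceeds $1+\delta_j/2$.
> 3. Otherwise accept.

Step 2 trades the number of centres against the accuracy at each, following Levin's work-investment strategy (see Berman et al., 2014).

**Theorem 3 (Dimension-free testing).** *For every $d$ and every log-concave $\mu$, the local variance test is a non-adaptive $\varepsilon$-tester with $O(\varepsilon^{-2}\log(1/\varepsilon))$ queries.*

**The rate is optimal up to the logarithm.** This is the first of three lower bounds, all of which allow adaptivity.

**Proposition 1.** *Let $\mu=N(0,I_d)$ and $\varepsilon\le1/2000$.*

i. *If $d\ge40\varepsilon^{-2}$, every $\varepsilon$-tester makes $\Omega(\varepsilon^{-2})$ queries.*

ii. *Every $\varepsilon$-tester with one-sided error makes at least $d/6$ queries.*

iii. *If Lipschitzness is measured in $\ell_p$, every $\varepsilon$-tester makes $\Omega_p(d^{2/p-1})$ queries for $1<p<2$, and $\Omega(d/\log d)$ queries for $p=1$.*

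**Rejection comes without a witness.** By part ii, no algorithm with $o(d)$ queries can reliably exhibit a violating pair. The local variance test instead rejects when the observed fluctuations are too improbable for a Lipschitz function.

**Some assumption on the distribution is needed.** Discrete distributions inherit the known lower bound, even in the Euclidean metric.

**Proposition 2.** *There is a constant $\varepsilon>0$ such that $\varepsilon$-testing under the uniform distribution on $\{0,3/4\}^d$ takes $\Omega(d)$ queries.*

### 4.2 Estimating the Distance

A trained model is rarely exactly Lipschitz, so its distance can be more informative than the outcome of a test.

**Theorem 4 (Dimension-free distance estimation).** *Let $0<\varepsilon\le1/2$. For every $d$ and every log-concave $\mu$, each of the following takes $\exp\big(O(\varepsilon^{-5}\log^2(1/\varepsilon))\big)$ non-adaptive queries to $f:\mathbb R^d\to[0,1]$.*

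i. *Estimating $D_\mu(f)$ to within $\varepsilon$, with probability at least $3/4$.*

ii. *Given $x$, computing a randomised value $\hat h(x)$ such that $\mathbb E|\hat h(X)-h^\circ(X)|\le\varepsilon$. Here $h^\circ$ is a fixed 1-Lipschitz function with $\mathbb E|f(X)-h^\circ(X)|\le D_\mu(f)+\varepsilon$.*

The proof uses Theorem 2 to replace the Lipschitz constraint by a smooth convex penalty on local variances. The condition number of the resulting problem depends only on $\varepsilon$. Each step of gradient descent is local, so we can simulate it recursively, as Parnas & Ron (2007) do for distributed algorithms.

**The exponential cost is unavoidable without adaptivity.**

**Theorem 5.** *There is $c>0$ such that the following holds for all small $\varepsilon$. Let $d=\lfloor c\varepsilon^{-1/3}\rfloor$ and $\mu=N(0,I_d)$. Every non-adaptive algorithm that distinguishes $D_\mu(f)\le\varepsilon/2$ from $D_\mu(f)\ge\varepsilon$ with probability $2/3$ makes $\exp(\Omega(\varepsilon^{-1/3}))$ queries.*

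The construction hides correlated signs at the two ends of an unknown direction. This idea is due to Pallavoor et al. (2022), and Chen et al. (2025) used it in Gaussian space.

**Summary.** Both tasks have dimension-free query complexity (Theorems 3 and 4). Testing costs $\tilde\Theta(\varepsilon^{-2})$ queries (Proposition 1), while non-adaptive distance estimation costs $\exp(\varepsilon^{-\Theta(1)})$ (Theorem 5).

## 5 Discussion

**The guarantee concerns a nearby function.** Passing the test is evidence that some Lipschitz function is close to $f$ on average. The function $f$ itself may still be steep on a small set, which no black-box test can exclude. Likewise, $\hat h$ in Theorem 4 approximates a Lipschitz function but need not be one.

**The distribution must be known.** We count only evaluations of $f$, and the algorithms must sample from $\mu_y$. This is immediate in Example 2 and is a log-concave sampling problem in general. Our results do not cover access to $\mu$ through independent samples alone.

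**Remaining gaps.** A factor of $\log(1/\varepsilon)$ separates our bounds for testing, and the exponents in Theorems 4 and 5 differ. We do not know whether adaptive algorithms can estimate the distance with $\mathrm{poly}(1/\varepsilon)$ queries. We also leave open the $\ell_p$ norms with $p>2$.

## 6 Conclusion

Under a log-concave distribution, a bounded function is close to Lipschitz whenever its local variances are nearly those allowed for a Lipschitz function. This determines the query complexity of Euclidean Lipschitz testing up to one logarithm. It also shows that neither testing nor distance estimation needs a number of queries that grows with the dimension.

## References

- Ambrosio, L., Bruè, E., Trevisan, D. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. *Adv. Math.*, 2018.
- Arias-Castro, E., Candès, E., Davenport, M. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
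- Bakry, D., Gentil, I., Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- Berman, P., Raskhodnikova, S., Yaroslavtsev, G. $L_p$-testing. *STOC*, 2014.
- Caffarelli, L. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- Chakrabarty, D., Dixit, K., Jha, M., Seshadhri, C. Property testing on product distributions: optimal testers for bounded derivative properties. *SODA*, 2015.
- Chakrabarty, D., Seshadhri, C. Optimal bounds for monotonicity and Lipschitz testing over hypercubes and hypergrids. *STOC*, 2013.
- Chen, X., De, A., Nadimpalli, S., Servedio, R., Waingarten, E. Lower bounds for convexity testing. *SODA*, 2025.
- De, A., Mossel, E., Neeman, J. Robust testing of low-dimensional functions. *STOC*, 2021.
- Dwork, C., Hardt, M., Pitassi, T., Reingold, O., Zemel, R. Fairness through awareness. *ITCS*, 2012.
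- Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- Ferreira Pinto Jr., R. Directed Poincaré inequalities and $L^1$ monotonicity testing of Lipschitz functions. arXiv:2307.02193, 2023.
- Ferreira Pinto Jr., R. Directed isoperimetry and monotonicity testing: a dynamical approach. arXiv:2404.17882, 2024.
- Gulrajani, I., Ahmed, F., Arjovsky, M., Dumoulin, V., Courville, A. Improved training of Wasserstein GANs. *NeurIPS*, 2017.
- Hein, M., Andriushchenko, M. Formal guarantees on the robustness of a classifier against adversarial manipulation. *NeurIPS*, 2017.
- Huang, J. W., Roberts, S., Calliess, J.-P. On the sample complexity of Lipschitz constant estimation. *TMLR*, 2023.
- Jha, M., Raskhodnikova, S. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.*, 2013.
- Klartag, B. Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.*, 2017.
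- Klartag, B., Putterman, E. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse*, 2023.
- Kothari, P., Nayyeri, A., O'Donnell, R., Wu, C. Testing surface area. *SODA*, 2014.
- Lange, J., Linder, E., Raskhodnikova, S., Vasilyan, A. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716, 2023.
- Lange, J., Marcussen, C., Vasilyan, A. Geometrically constrained learning II: agnostic proper learning of Lipschitz functions. arXiv:2611.27700, 2026.
- Neeman, J. Testing surface area with arbitrary accuracy. *STOC*, 2014.
- Ohta, S. Needle decompositions and isoperimetric inequalities in Finsler geometry. *J. Math. Soc. Japan*, 2018. arXiv:1506.05876.
- Pallavoor, R., Raskhodnikova, S., Waingarten, E. Approximating the distance to monotonicity of Boolean functions. *Random Struct. Algorithms*, 2022.
- Parnas, M., Ron, D. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theor. Comput. Sci.*, 2007.
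- Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- Villani, C. *Optimal Transport: Old and New*. Springer, 2009.

## A List of symbols

| Symbol | Meaning |
|---|---|
| $D_\mu(f)$ | $L^1(\mu)$ distance from $f$ to the 1-Lipschitz functions |
| $\sigma$, $Y$ | Noise level and centre $X+\sigma Z$ |
| $\mu_y$ | Law of $X$ given $Y=y$ |
| $m_f(y)$, $s_f(y)$ | Mean and standard deviation of $f$ under $\mu_y$ |
| $\Delta$, $W$ | Difference and score of a probe |
| $a$, $\tau$ | Truncation level and maximum score |

## B Deferred Proofs

### B.1 Cited results

**Fact 1** (Prékopa, 1973; Caffarelli, 2000). *The law of $Y$ has a smooth, positive, log-concave density. Each $\mu_y$ is the image of $N(0,\sigma^2I)$ under a 1-Lipschitz map.*

Combine this with the Gaussian Poincaré and concentration inequalities. For every 1-Lipschitz $\varphi$ and independent $X,X'\sim\mu_y$, we get
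$$\operatorname{Var}\varphi(X)\le\sigma^2,\qquad \Pr\big(|\varphi(X)-\varphi(X')|>t\sigma\big)\le2e^{-t^2/4}.\tag{1}$$

A *ray* of a 1-Lipschitz function $h$ is a maximal non-degenerate segment, possibly unbounded, along which $h$ increases at unit speed. Let $\mathcal T$ be the set of points $x$ that lie on exactly one ray, denoted $I(x)$.

**Fact 2** (Needle decomposition; Klartag, 2017; Ohta, 2018, Theorems 1.1 and 1.2). *Let $\nu$ be as in Theorem 1, and let $\zeta$ be bounded with $\int\zeta\,d\nu=0$. Suppose that $h$ maximises $\int\zeta\varphi\,d\nu$ over 1-Lipschitz $\varphi$. Then $\zeta=0$ almost everywhere outside $\mathcal T$, and $\nu|_{\mathcal T}$ disintegrates along $x\mapsto I(x)$ as $\int\nu_I\,d\lambda(I)$. For $\lambda$-almost every ray $I$, the probability measure $\nu_I$ has a log-concave density with respect to length on $I$, and $\int\zeta\,d\nu_I=0$.*

**Fact 3** (Kantorovich–Rubinstein duality; Villani, 2009, Theorem 5.10). *Finite measures $\nu_0,\nu_1$ of equal mass and finite first moment have a coupling $\pi$ with $\int|y-x|\,d\pi=\sup_\varphi\int\varphi\,d(\nu_1-\nu_0)$, where $\varphi$ ranges over the 1-Lipschitz functions.*

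**Fact 4** (Jha & Raskhodnikova, 2013). *Call $B:\{0,1\}^d\to\{0,1,2\}$ Lipschitz if it changes by at most 1 along each edge. For some constant $\varepsilon_0>0$, distinguishing such functions from those that must be changed on an $\varepsilon_0$ fraction of the vertices takes $\Omega(d)$ queries, even adaptively and with two-sided error.*

### B.2 Proof of Theorem 1

Fix $\eta>0$ and let $\Phi(t)=\sqrt{t^2+\eta^2}$. Minimise $\int\Phi(g-h)\,d\nu$ over 1-Lipschitz $h$. Clipping $h$ to $[0,1]$ does not increase the objective. By Arzelà–Ascoli and dominated convergence, there is a minimiser $h$ with values in $[0,1]$.

Put $r=g-h$ and $\zeta=\Phi'(r)$, so $|\zeta|\le1$. If $\zeta\equiv0$, then $g=h$ and we are done. For 1-Lipschitz $\varphi$, differentiating the objective along $h+t(\varphi-h)$ at $t=0^+$ gives
$$\int\zeta\varphi\,d\nu\le\int\zeta h\,d\nu.$$
The differentiation is justified because $\nu$ has a finite first moment. Taking $\varphi=h\pm1$ shows that $\int\zeta\,d\nu=0$, so Fact 2 applies.

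Parametrise each ray $I$ by the value $t$ of $h$. This is a unit-speed parametrisation over an interval $[t_0,t_1]\subseteq[0,1]$. Let $p_I$ be the density of $\nu_I$ and define
$$\Psi_I(t)=\int\zeta\,\mathbf 1\{h>t\}\,d\nu_I .$$
Then $\Psi_I(t_0)=\Psi_I(t_1)=0$ and $\Psi_I'=-\zeta p_I$. We claim that, for almost every $I$,
$$0\le\Psi_I(t)\le p_I(t)\qquad\text{for }t_0<t<t_1.\tag{2}$$

*Upper bound.* Since $|\zeta|\le1$ and $\int\zeta\,d\nu_I=0$, we have $\Psi_I(t)\le\min\{\nu_I(h>t),\nu_I(h\le t)\}$. A log-concave density is unimodal, so $p_I\le p_I(t)$ on at least one side of $t$. That side has length at most 1.

*Lower bound.* Apply Fact 3 to $\nu_0=(-\zeta)_+\nu$ and $\nu_1=\zeta_+\nu$. Since $h$ attains the supremum,
$$\int|y-x|\,d\pi=\int\big(h(y)-h(x)\big)\,d\pi.$$
Hence $h(y)-h(x)=|y-x|$ for $\pi$-almost every $(x,y)$. Almost every pair also satisfies $x,y\in\mathcal T$ and $\zeta(x)<0<\zeta(y)$, so $x\ne y$. The segment from $x$ to $y$ therefore extends to a ray, which gives $I(x)=I(y)$ and $h(y)>h(x)$.

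For every measurable set $E$ of rays and every $t$, it follows that
$$\int_E\Psi_I(t)\,d\lambda(I)=\pi\big(I(y)\in E,\ h(y)>t\big)-\pi\big(I(x)\in E,\ h(x)>t\big)\ge0 .$$
So almost every $\Psi_I$ is non-negative at all rational $t$, and by continuity at all $t$. This proves (2).

Along a ray, $r'\le|\nabla g|-1$. Integration by parts and (2) give
$$\int\zeta r\,d\nu_I=\int_{t_0}^{t_1}r'\,\Psi_I\,dt\le\int(|\nabla g|-1)_+\,d\nu_I .$$
Now integrate over $I$. Since $\zeta=0$ almost everywhere outside $\mathcal T$, and $\zeta r=r^2/\sqrt{r^2+\eta^2}\ge|r|-\eta$, we obtain
$$\int|g-h|\,d\nu\le\eta+\int(|\nabla g|-1)_+\,d\nu.$$
Let $\eta\to0$. ∎

### B.3 Proof of Theorem 2

Part i is the first inequality in (1).

For part ii, let $h$ be 1-Lipschitz. Then $H(x)=\mathbb E\,h(x+\sigma Z)$ is also 1-Lipschitz. By Jensen's inequality,
$$\mathbb E|f(X)-H(X)|\le\mathbb E|f(X)-h(Y)|\le\mathbb E|f(X)-m_f(Y)|+\mathbb E|m_f(Y)-h(Y)|.$$
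The function $m_f$ is smooth and takes values in $[0,1]$. Take the infimum over $h$ and apply Theorem 1 to the law of $Y$, as Fact 1 permits:
$$D_\mu(f)\le\mathbb E|f(X)-m_f(Y)|+\mathbb E\big(|\nabla m_f(Y)|-1\big)_+ .\tag{3}$$

For a unit vector $u$, differentiating under the integral gives
$$\langle\nabla m_f(y),u\rangle=\sigma^{-2}\operatorname{Cov}_{\mu_y}\big(f(X),\langle u,X\rangle\big).\tag{4}$$
By Cauchy–Schwarz and (1), $|\nabla m_f|\le s_f/\sigma$. Write $e=\mathbb E(s_f(Y)-\sigma)_+$. The first term of (3) is at most $\mathbb E\,s_f(Y)\le\sigma+e$, and the second is at most $e/\sigma$. Their sum is at most $\sigma+2e/\sigma$. ∎

### B.4 Proof of Theorem 3

For a probe at $y$, let $v(y)=\mathbb E\,W$ and $p(y)=\Pr(|\Delta|>a\sigma)$. Put $U=(v(Y)-1)_+$ and $\bar p=\mathbb E\,p(Y)$.

**Aux. Lemma 1.** *For $\sigma\le1/2$ and $a\ge2$,*
$$D_\mu(f)\le2\sigma+\mathbb E\,U+\frac{a\bar p}{\sigma}+\frac{e^{-a^2/4}}{\sigma}.$$

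*Proof.* Fix $y$ and a unit vector $u$, and let $\xi=\langle u,X-X'\rangle$. By (4), $\langle\nabla m_f(y),u\rangle=\mathbb E[\Delta\xi]/(2\sigma^2)$. By Cauchy–Schwarz and (1),
$$\mathbb E\big[\Delta\xi\,\mathbf 1\{|\Delta|\le a\sigma\}\big]\le2\sigma^2\sqrt{v(y)}.$$
Since $|\Delta|\le1$, the tail bound in (1) gives
$$\mathbb E\big[\Delta\xi\,\mathbf 1\{|\Delta|>a\sigma\}\big]\le a\sigma p(y)+\mathbb E(|\xi|-a\sigma)_+\le a\sigma p(y)+2\sigma e^{-a^2/4}.$$
Here we used $\int_a^\infty e^{-t^2/4}dt\le(2/a)e^{-a^2/4}$. As $\sqrt{v(Y)}\le1+U/2$, the second term of (3) is at most
$$\tfrac12\mathbb E\,U+\frac{a\bar p}{2\sigma}+\frac{e^{-a^2/4}}{\sigma}.$$
By Jensen's inequality, the first term is at most $\mathbb E|\Delta|\le\sqrt2\sigma(1+\tfrac12\mathbb E\,U)+\bar p$. Add the two bounds, using $\sqrt2\sigma\le1\le a/(2\sigma)$. ∎

We also need the multiplicative Chernoff bounds. Let $\bar W$ be the average of $k$ independent variables in $[0,\tau]$ with common mean $v$.

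- If $v\le1$, then $\Pr(\bar W>1+\delta/2)\le\exp\big(-k\delta^2/((8+2\delta)\tau)\big)$.
- If $v\ge1+\delta$, then $\Pr(\bar W\le1+\delta/2)\le\exp\big(-k\delta^2/(8(1+\delta)\tau)\big)$.

Both bounds are at most $\exp(-k\min(\delta,1)^2/(16\tau))$. For $\delta=\delta_j$ and $k=k_j$, this is at most $6^{-j}/200$. Note also that $e^{-a^2/4}=(\varepsilon/20)^4$.

*Completeness.* Let $f$ be 1-Lipschitz. By (1), Step 1 rejects with probability at most $2\lceil64a/\varepsilon^2\rceil(\varepsilon/20)^4<0.01$. Also by (1), $v(y)\le1$ for all $y$. So Step 2 rejects with probability at most $\sum_j9\cdot3^j\cdot6^{-j}/200\le0.09$.

*Soundness.* Let $D_\mu(f)\ge\varepsilon$. The first and last terms in Aux. Lemma 1 are each at most $\varepsilon/4$. Hence $a\bar p/\sigma\ge\varepsilon/4$ or $\mathbb E\,U\ge\varepsilon/4$.

In the first case, $\bar p\ge\varepsilon^2/(32a)$, and Step 1 rejects with probability at least $1-e^{-2}$.

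In the second case, $\mathbb E\,U\ge2\sigma$. Since $U<\delta_J$, we have
$$U\le\delta_0+\sum_{j<J}\delta_j\mathbf 1\{U\ge\delta_j\},\qquad\text{and so}\qquad\sum_{j<J}2^j\Pr(U\ge\delta_j)\ge1.$$
As $\sum_{j<J}2^j3^{-j-1}<1$, some $j$ has $\Pr(U\ge\delta_j)\ge3^{-j-1}$. With probability at least $1-e^{-3}$, one of the centres at that level has $v\ge1+\delta_j$. That centre causes rejection with probability at least $0.995$.

*Queries.* Step 1 makes $O(a\varepsilon^{-2})$ queries. Step 2 makes
$$\sum_{j<J}O\big(3^j(j+1)\,\tau\,(4^{-j}\sigma^{-2}+1)\big)=O(\tau\sigma^{-2}+\tau J3^J)$$
queries. Since $2^J<2\tau/\sigma$, we have $3^J\le(2\tau/\sigma)^{1.6}$. The total is $O(\varepsilon^{-2}\log(1/\varepsilon))$. All query points can be drawn in advance. ∎

### B.5 Proofs of Propositions 1 and 2

**Aux. Lemma 2.** *For $1\le c\le4$ and $b\in\mathbb R$, the function $t\mapsto\operatorname{dist}(ct+b,\mathbb Z)$ has distance at least $(c-1)/800$ from every 1-Lipschitz function under $N(0,1)$.*

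*Proof.* The function is affine with slope $\pm c$ on an interval of length $1/(2c)\in[1/8,1/2]$ that contains 0. The normal density exceeds $0.35$ on this interval. Let $t_*$ be its midpoint. For $0\le t\le1/16$, the errors of a 1-Lipschitz function at $t_*+t$ and $t_*-t$ sum to at least $2(c-1)t$. Integrating gives $0.35(c-1)/256\ge(c-1)/800$. ∎

*Proof of Proposition 1.* Let $f_u(x)=\operatorname{dist}(\langle u,x\rangle,\mathbb Z)$. This function is 1-Lipschitz when $|u|\le1$. Applying Aux. Lemma 2 on lines parallel to $u$ gives $D_\mu(f_u)\ge(|u|-1)/800$ when $1\le|u|\le4$.

We may assume that the tester makes $Q<d$ queries, since otherwise each bound holds. We strengthen the tester by answering a query $x$ with $\langle u,x\rangle$. By Gram–Schmidt, its queries may then be taken to be adaptively chosen orthonormal vectors $w_1,\dots,w_Q$.

Let $G\sim N(0,I_d)$. For fixed coins, the values $\langle G,w_t\rangle$ are independent standard normals. Indeed, given the past, the component of $G$ orthogonal to the earlier queries is still standard Gaussian.

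*Part i.* Take $u=\theta G/\sqrt d$, with $\theta=1-\varepsilon$ or $\theta=1+2000\varepsilon$. By Chebyshev's inequality, $|G|/\sqrt d\in[1-\varepsilon,1+\varepsilon]$ except with probability $2/(d\varepsilon^2)\le0.05$. On this event $f_u$ is 1-Lipschitz for the first value of $\theta$, and $D_\mu(f_u)\ge\varepsilon$ for the second.

For some fixing of the coins, the two laws of the answers must therefore have total variation distance at least $1/3-0.1>1/5$. In each case the answers are independent $N(0,\theta^2/d)$ variables, so the Kullback–Leibler divergence is $O(Q\varepsilon^2)$. Pinsker's inequality gives $Q=\Omega(\varepsilon^{-2})$.

*Part ii.* Let $u$ be uniform on the sphere of radius $R$. Given the past, the component of $u$ orthogonal to the earlier queries is uniform on a sphere. By induction, the answer vector has the law of $(u_1,\dots,u_Q)$. This law has a density that is positive on the open ball of radius $R$ in $\mathbb R^Q$.

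For $R=1$, the tester rejects with probability zero. So for almost all coins, its rejection set meets the unit ball in a null set. For $R=2$, it therefore rejects with probability at most
$$\Pr(u_1^2+\dots+u_Q^2\ge1)\le4Q/d.$$
This must be at least $2/3$, so $Q\ge d/6$.

*Part iii.* We average divergences as in Arias-Castro et al. (2013). Let $q$ be the exponent dual to $p$, and let $M=20\,\mathbb E\|G\|_q$. Let $P_0$ be the law of the coins and answers for $u=G/M$. Let $P_i$ be their law for $u=G/M+3e_i$.

With probability at least $0.95$, $\|G\|_q\le M$. On this event the first choice makes $f_u$ 1-Lipschitz in $\ell_p$. The second has $u_i\in[2,4]$, so Aux. Lemma 2 on lines parallel to $e_i$ gives distance at least $1/800$. Hence $P_0$ and $P_i$ are at total variation distance at least $1/5$, for every $i$.

The chain rule gives
$$\frac1d\sum_{i=1}^d\mathrm{KL}(P_0\|P_i)=\frac{9M^2}{2d}\,\mathbb E_{P_0}\sum_{t,i}w_{t,i}^2=\frac{9M^2Q}{2d}.$$
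So $Q=\Omega(d/M^2)$. Finally, $M=O_q(d^{1/q})$ for $q<\infty$, and $M=O(\sqrt{\log d})$ for $q=\infty$. ∎

*Proof of Proposition 2.* Given $B:\{0,1\}^d\to\{0,1,2\}$, define
$$f(x)=\tfrac12+\max_{z:B(z)=2}\big(\tfrac12-|x-\tfrac34z|\big)_+-\max_{z:B(z)=0}\big(\tfrac12-|x-\tfrac34z|\big)_+,$$
where an empty maximum is 0. Then $f$ takes values in $[0,1]$ and $f(\frac34z)=B(z)/2$.

After scaling, non-adjacent vertices are more than 1 apart, and the hypercube has no triangles. So each value of $f$ depends on at most two values of $B$. If $B$ is Lipschitz, the two maxima are non-negative 1-Lipschitz functions with disjoint supports, so $f$ is 1-Lipschitz.

If $B$ is $\varepsilon_0$-far, take a maximal matching of violated edges. Resetting its endpoints to 1 makes $B$ Lipschitz, so the matching has at least $\varepsilon_02^{d-1}$ edges. On each such edge, the errors of a 1-Lipschitz approximation to $f$ sum to at least $1/4$. Thus $D_\mu(f)\ge\varepsilon_0/8$, and Fact 4 applies. ∎

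### B.6 Proof of Theorem 4

Set $\sigma=\varepsilon/6$. To accommodate sampling error, we work in the $L^2$ space of *randomised* functions $h(X,\omega)$, where the seed $\omega$ is independent of $(X,Y)$. For such functions, $m_h(y)$ and $s_h(y)$ are taken over both $X\sim\mu_y$ and $\omega$.

*Step 1: a smooth convex problem.* Define
$$P(h)=\tfrac12\mathbb E\,(s_h(Y)-\sigma)_+^2,\qquad \ell(t)=\sqrt{t^2+\sigma^2}+\tfrac\sigma2t^2,\qquad F(h)=\mathbb E\,\ell(h-f)+\sigma^{-4}P(h).$$

Let $Ah=h(X,\omega)-m_h(Y)$. This is a linear map of norm at most 1 into $L^2(X,\omega,Y)$. Let $K$ be the closed convex set $\{\xi:\mathbb E[\xi^2\mid Y]\le\sigma^2\text{ a.s.}\}$. Projection onto $K$ shrinks $\xi$ radially for each value of $Y$, so $P(h)=\frac12\operatorname{dist}(Ah,K)^2$. Hence $P$ is convex, with 1-Lipschitz gradient
$$\nabla P(h)(x,\omega)=\mathbb E\big[\vartheta(s_h(Y)^2)\,\big(h(x,\omega)-m_h(Y)\big)\mid X=x\big].\tag{5}$$
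The expectation in (5) is over $Y$ only, and $\vartheta(w)=(1-\sigma/\sqrt w)_+$ with $\vartheta(0)=0$.

Since $\sigma\le\ell''\le\sigma+1/\sigma$, the functional $F$ is $\sigma$-strongly convex and $2\sigma^{-4}$-smooth. The projected gradient map
$$\Gamma h=\operatorname{clip}_{[0,1]}\Big(h-\tfrac{\sigma^4}{2}\ell'(h-f)-\tfrac12\nabla P(h)\Big)$$
is therefore a $(1-\kappa)$-contraction, with $\kappa=\sigma^5/2$. Its fixed point $h^*$ minimises $F$ over $[0,1]$-valued functions. Since $\Gamma$ preserves functions that do not depend on $\omega$, $h^*$ is such a function.

*Step 2: the minimiser is nearly optimal and nearly Lipschitz.* For $|t|\le1$ we have $|t|\le\ell(t)\le|t|+\frac32\sigma$. By Theorem 2i, $P$ vanishes on 1-Lipschitz functions. Clipping shows that the infimum defining $D_\mu(f)\le1/2$ may be restricted to $[0,1]$-valued functions. Thus
$$\mathbb E|f-h^*|+\sigma^{-4}P(h^*)\le F(h^*)\le D_\mu(f)+\tfrac32\sigma\le1.\tag{6}$$
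By Theorem 2ii and Cauchy–Schwarz,
$$D_\mu(h^*)\le\sigma+\tfrac2\sigma\sqrt{2P(h^*)}\le(1+2\sqrt2)\sigma<4\sigma.$$
Choose a 1-Lipschitz $h^\circ$ with $\mathbb E|h^*-h^\circ|\le4\sigma$. By (6), $\mathbb E|f-h^\circ|\le D_\mu(f)+\varepsilon$.

*Step 3: local simulation.* Let $k=\lceil16\sigma^{-16}\rceil$, $N=\lceil\kappa^{-1}\ln(2/\sigma)\rceil$ and $h_0=f$. To evaluate $h_{t+1}$ at $x$, do the following.

1. Query $f(x)$ and evaluate $h_t$ at $x$.
2. Draw $k$ independent centres $Y_i=x+\sigma Z_i$.
3. For each $i$, evaluate $h_t$ at $k$ independent samples of $\mu_{Y_i}$, each with a fresh seed. Let $\hat m_i$ and $\hat w_i$ be the mean and variance of the empirical distribution of these values.
4. Apply the formula for $\Gamma h_t$, with (5) replaced by $\frac1k\sum_i\vartheta(\hat w_i)(h_t(x)-\hat m_i)$.

Formally, $\omega=(\omega_1,\dots,\omega_N)$ has independent blocks, and $h_t$ depends only on the first $t$. Item 1 reuses those blocks, while $\omega_{t+1}$ supplies all the randomness in items 2 and 3.

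Condition on $x$, on $\omega_1,\dots,\omega_t$ and on $Y_i$. All values lie in $[0,1]$, so the empirical first and second moments have root-mean-square error at most $1/(2\sqrt k)$. The error of $\hat w_i$ is then at most $3/(2\sqrt k)$. The function $\vartheta$ takes values in $[0,1]$ and is $1/(2\sigma^2)$-Lipschitz.

Replacing the expectation over $Y$ by an average over $k$ centres adds a root-mean-square error of at most $1/\sqrt k$. Therefore
$$\|h_{t+1}-\Gamma h_t\|_2\le\frac12\Big(\frac{3}{4\sigma^2}+\frac12+1\Big)\frac1{\sqrt k}\le\frac1{\sigma^2\sqrt k}\le\frac{\kappa\sigma}2 .$$
By contraction,
$$\|h_N-h^*\|_2\le(1-\kappa)^N+\sigma/2\le\sigma.$$

*Step 4: conclusion.* Take $\hat h=h_N$. Then $\mathbb E|\hat h-h^\circ|\le5\sigma$, which proves part ii. Together with (6), we get
$$D_\mu(f)-5\sigma\le\mathbb E|f-\hat h|\le D_\mu(f)+\tfrac52\sigma.$$
Average $|f-\hat h|$ over $\lceil\sigma^{-2}\rceil$ independent draws of $(X,\omega)$. By Chebyshev's inequality, the average is within $\sigma$ of its mean with probability at least $3/4$. This proves part i.

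One evaluation of $h_N$ makes at most $(k^2+2)^N=\exp(O(\varepsilon^{-5}\log^2(1/\varepsilon)))$ queries. Their locations do not depend on $f$. ∎

### B.7 Proof of Theorem 5

Set
$$b=\tfrac1{100},\qquad\rho=b/\sqrt d,\qquad\Lambda=400d/\rho,\qquad\alpha=\varepsilon/0.06.$$
Since $\Lambda^2=O(d^3)$, we can choose $c$ so that $\alpha\Lambda^2\le0.01$. Take $\varepsilon$ small enough that $d\ge2$ and $\alpha\le1/4$.

Apply a uniformly random rotation and write the new coordinates of $x$ as $(t,w)\in\mathbb R\times\mathbb R^{d-1}$. Partition $\mathbb R^{d-1}$ into grid cells of side $\rho$, and give each cell an independent uniform sign. Let $\xi(w)$ be the sign of the cell containing $w$. With $R(t)=\frac12+\operatorname{clip}_{[-1/4,1/4]}(t)$, define the $[0,1]$-valued functions
$$f_\pm(x)=R(t)+\alpha\,\xi(w)\big(\mathbf 1\{t>b\}\pm\mathbf 1\{t<-b\}\big).$$

*The function $f_+$ is always close.* Let $\chi(w)$ be the minimum of 1 and $\Lambda$ times the distance from $w$ to the cell boundaries. Then $\chi\xi$ is $\Lambda$-Lipschitz. A standard normal variable reduced modulo $\rho$ has density at most $2/\rho$. A union bound over coordinates gives $\Pr(\chi<1)\le4d/(\Lambda\rho)=0.01$.

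Let $\eta=\alpha^2\Lambda^2\le0.01\alpha$ and
$$h(x)=(1-\eta)R(t)+\alpha\chi(w)\xi(w).$$
Its squared Lipschitz constant is at most $(1-\eta)^2+\eta\le1$. Hence
$$D_\mu(f_+)\le\eta+\alpha\Pr(|t|\le b)+\alpha\Pr(\chi<1)\le0.03\alpha=\varepsilon/2.$$

*The function $f_-$ is usually far.* Fix $w$ with $\xi(w)=1$. For $b<t\le1/4$ we have $f_-(t,w)-f_-(-t,w)=2t+2\alpha$. The errors of a 1-Lipschitz function at these two points sum to at least $2\alpha$. The interval $(b,1/4]$ has normal measure above $0.09$, so the expected error on this line is at least $0.18\alpha$.

Each cell has measure at most $\rho$. The total measure of the positive cells thus has mean $1/2$ and variance at most $\rho/4$. By Chebyshev's inequality, it is at least $1/3$ except with probability $9\rho\le0.09$. In that case $D_\mu(f_-)\ge0.06\alpha=\varepsilon$.

*The two are hard to distinguish.* A successful algorithm has, for some fixing of its coins, $Q$ query points on which the laws of $f_+$ and $f_-$ differ by at least $1/3-0.09>1/5$ in total variation.

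Condition on the rotation. Suppose that no cell contains both a query with $t>b$ and a query with $t<-b$. Then each cell reveals at most one uniform sign, and the two laws coincide.

Otherwise, two queries differ by more than $2b$ in $t$ and by at most $\rho\sqrt d=b$ in $w$. Their normalised difference then has inner product above $1/2$, in absolute value, with the random $t$-axis. By the standard bound on spherical caps, this has probability at most $2e^{-d/8}$ for each pair.

Hence $Q^2e^{-d/8}\ge1/5$, and $Q=\exp(\Omega(d))=\exp(\Omega(\varepsilon^{-1/3}))$. ∎
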